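\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the convexity of a spectral radius in periodic impulse control:\\ a proof by one three-point inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Let $D$ be a diagonal matrix with positive diagonal entries and let $A$ be diagonally symmetrizable. Patel and De Leenheer proved that the spectral radius $f(\tau)$ of $D\e^{\tau A}$ is convex for $\tau\geq 0$, and strongly convex on bounded intervals if $A$ is non-singular. We obtain both statements at once from the inequality $f(\tau+h)+f(\tau-h)\geq(2+\delta^2h^2)f(\tau)$, where $\delta$ is the smallest modulus of an eigenvalue of $A$. The inequality is read off from the exponential series, with no differentiation and no eigenbasis of $A$. It also shows that if $A$ is non-singular and has a positive eigenvalue, then one explicit strong convexity parameter works on all of $[0,\infty)$.

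\section*{Keywords}
\noindent Spectral radius, impulse control, strong convexity, midpoint convexity, matrix exponential

\section{Introduction}
This paper gives a short proof of the convexity theorem of Patel and De Leenheer \cite[Theorem 1]{PD}. The theorem concerns the spectral radius of $D\e^{\tau A}$, where $D$ is diagonal with positive diagonal entries and $A$ is diagonally symmetrizable. It states that this number is convex in $\tau\geq0$, and strongly convex on bounded intervals when $A$ is non-singular. In applications, $\tau$ is the time between two control interventions, and strong convexity rules out two different best choices of $\tau$.

Convexity of spectral radii has a long history. Cohen \cite{cohen} and Friedland \cite{friedland} studied the dependence on a diagonal matrix, under non-negativity assumptions. For the dependence on $\tau$, the proof in \cite{PD} is the only proof of the full theorem that we know. It symmetrizes the problem, diagonalizes $A$, and writes the spectral radius as a maximum of exponential sums indexed by an ellipsoid. A second argument then bounds the second derivatives of all these sums from below, by separating positive from negative eigenvalues and minimizing a quadratic form over the ellipsoid.

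After symmetrization, plain convexity also follows from the known log-convexity of norms of matrix powers; see \cite{BL,SM}. Log-convexity does not imply strong convexity, however, as the function $\e^{\tau^4}$ shows.

We keep the symmetrization from \cite{PD} and replace the rest by one observation: in $\e^{hS}+\e^{-hS}$ the odd powers cancel, and for symmetric $S$ each even power contributes a square. The ingredients are classical. Midpoint arguments are standard for matrix norm inequalities \cite[Chapter IX]{bhatia}. Convexity of the norm of a solution of a linear evolution equation is studied in \cite{AN,johnsen}, and the use of a spectral gap to strengthen it is familiar from decay estimates \cite{donaldson}. Our contribution is to combine these ideas into a single argument for both halves of the theorem.

Section \ref{setting} fixes the notation, and Section \ref{results} contains the proof. Section \ref{implications} derives explicit parameters and recovers the result of \cite{PD} on the optimal period. Section \ref{examples} gives examples, and Section \ref{discussion} compares the two proofs. No result of \cite{PD} is used.

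\section{Setting}\label{setting}
\subsection{Model}
All matrices are real and of size $N\times N$. A state $x(t)\in\reals^N$ obeys $\dot x=Ax$, except at the times $n\tau$, when it is multiplied by $D$. Thus
$$
x((n+1)\tau^+)=D\e^{\tau A}x(n\tau^+).
$$
Writing $r$ for the spectral radius, we see that the zero solution is asymptotically stable exactly when
$$
f(\tau):=r(D\e^{\tau A})
$$
is less than one. We use this formula to define $f$ for every real $\tau$.

\subsection{Definitions and Preliminaries}
\begin{definition}
The matrix $A$ is diagonally symmetrizable if $S=T^{-1}AT$ is symmetric for some invertible diagonal matrix $T$.
\end{definition}

\begin{definition}
A function $f$ on an interval is strongly convex with parameter $m>0$ if $f(\tau)-m\tau^2/2$ is convex on that interval.
\end{definition}

We write $\langle x,y\rangle$ and $|x|$ for the Euclidean inner product and norm, and $\|X\|=\max_{|x|=1}|Xx|$ for the operator norm. We need two textbook facts. The first is that $\|X\|^2=r(X^TX)$ for every matrix $X$. The second is that a continuous, midpoint convex function on an interval is convex; its short proof is recalled in the Appendix.

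\section{Main Results}\label{results}
The following is Theorem 1 of \cite{PD}.

\begin{theorem}\label{main}
Assume that
\begin{enumerate}
\item $D$ is diagonal and $D_{ii}>0$ for all $i$, and
\item $A$ is diagonally symmetrizable.
\end{enumerate}
Then $f(\tau)=r(D\e^{\tau A})$ is convex on $[0,\infty)$. If $A$ is also non-singular, then on each interval $[0,p]$ with $p>0$, the function $f$ is strongly convex with some parameter $m_p>0$.
\end{theorem}

\begin{proof}
Let $S=T^{-1}AT$ be symmetric, with $T$ diagonal, and put $X(\tau)=\e^{\tau S/2}D^{1/2}$ and $\delta=\min_{|v|=1}|Sv|$. Since $T$ commutes with $D$, the matrix $D\e^{\tau A}$ is similar to $D\e^{\tau S}$, and hence to $D^{1/2}\e^{\tau S}D^{1/2}=X(\tau)^TX(\tau)$. Therefore
\begin{equation}\label{norm}
f(\tau)=\|X(\tau)\|^2,
\end{equation}
and so $f$ is continuous and positive.

Given $\tau$, choose a unit vector $x$ such that $v=X(\tau)x$ satisfies $|v|^2=f(\tau)$. For every real $h$ we have $f(\tau\pm h)\geq|X(\tau\pm h)x|^2=\langle v,\e^{\pm hS}v\rangle$. Adding these two inequalities cancels the odd powers of $S$:
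\begin{equation}\label{three}
f(\tau+h)+f(\tau-h)\;\geq\;2|v|^2+h^2|Sv|^2+\frac{2h^4}{4!}|S^2v|^2+\cdots\;\geq\;(2+\delta^2h^2)f(\tau).
\end{equation}

Let $m_p=\delta^2\min_{[0,p]}f$ and $g(\tau)=f(\tau)-m_p\tau^2/2$. For $\tau\in[0,p]$, inequality (\ref{three}) gives
$$
g(\tau+h)+g(\tau-h)-2g(\tau)\geq\left(\delta^2f(\tau)-m_p\right)h^2\geq0 .
$$
Thus the continuous function $g$ is midpoint convex, hence convex, on $[0,p]$. Both claims follow, because $p$ is arbitrary, $m_p\geq0$ always, and $m_p>0$ when $A$ is non-singular.
\end{proof}

{\bf Remark}: Since $S$ is symmetric and similar to $A$, the number $\delta$ is the smallest modulus of an eigenvalue of $A$. In particular, it does not depend on $T$.

\section{Implications}\label{implications}
The proof of Theorem \ref{main} is complete, and this section only draws consequences from it. Let $\lambda_1$ be the largest eigenvalue of $A$, and let $d=\min_iD_{ii}$. We first make the parameter explicit.

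\begin{corollary}\label{explicit}
Assume that
\begin{enumerate}
\item $D$ is diagonal and $D_{ii}>0$ for all $i$, and
\item $A$ is diagonally symmetrizable and non-singular.
\end{enumerate}
Then $f$ is strongly convex on $[0,p]$ with parameter $\delta^2d\min\{1,\e^{\lambda_1p}\}$. If $\lambda_1>0$, then $f$ is strongly convex on all of $[0,\infty)$ with parameter $\delta^2d$.
\end{corollary}

\begin{proof}
Let $u$ be a unit vector with $Su=\lambda_1u$. Testing (\ref{norm}) on $D^{-1/2}u$ gives
\begin{equation}\label{lower}
f(\tau)\geq\frac{|\e^{\tau S/2}u|^2}{|D^{-1/2}u|^2}\geq d\,\e^{\lambda_1\tau}.
\end{equation}
Hence $m_p=\delta^2\min_{[0,p]}f\geq\delta^2d\min\{1,\e^{\lambda_1p}\}$. If $\lambda_1>0$, this bound equals $\delta^2d$ for every $p$.
\end{proof}

Next we recover the main application in \cite{PD}, which is Theorem 2 there. Formula (\ref{norm}) lets us do so without differentiating an eigenvalue.

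\begin{theorem}\label{period}
Assume that
\begin{enumerate}
\item $D$ is diagonal with $0<D_{ii}\leq1$ for all $i$, and its largest diagonal entry occurs at a single index $k$, and
\item $A$ is diagonally symmetrizable and non-singular, with $\lambda_1>0$ and $A_{kk}<0$.
\end{enumerate}
Then there are unique numbers $0<\tau_m<\tau_s$ such that
\begin{enumerate}
\item $f<1$ on $(0,\tau_s)$, $f(\tau_s)=1$, and $f>1$ on $(\tau_s,\infty)$, and
\item $\tau_m$ minimizes $f$ over $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary \ref{explicit} and (\ref{lower}), $f$ is strictly convex on $[0,\infty)$ and tends to infinity. Hence it has a unique minimizer $\tau_m\geq0$, it decreases strictly on $[0,\tau_m]$, and it increases strictly on $[\tau_m,\infty)$. Since $f(0)=D_{kk}\leq1$, everything follows once we know that $\tau_m>0$.

Suppose that $\tau_m=0$, and let $M(\tau)=D^{1/2}\e^{\tau S}D^{1/2}$. Choose $\tau_n\downarrow0$ and unit vectors $x_n$ with $\langle x_n,M(\tau_n)x_n\rangle=f(\tau_n)$. After passing to a subsequence, $x_n\to x$ with $|x|=1$. Then $\langle x,Dx\rangle=f(0)=D_{kk}$, so $x$ is the $k$th standard basis vector, up to sign. Since $\langle x_n,Dx_n\rangle\leq f(0)\leq f(\tau_n)$, we obtain
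$$
0\leq\Big\langle x_n,\frac{M(\tau_n)-D}{\tau_n}\,x_n\Big\rangle\longrightarrow\langle x,D^{1/2}SD^{1/2}x\rangle=D_{kk}S_{kk}=D_{kk}A_{kk}<0,
$$
which is a contradiction.
\end{proof}

\section{Examples}\label{examples}
\subsection{Scalar matrices}
Let $D=dI$ and $A=aI$, so that $f(\tau)=d\e^{a\tau}$. For $a\neq0$, the largest strong convexity parameter on $[0,p]$ is $\min_{[0,p]}f''=a^2d\min\{1,\e^{ap}\}$. Thus the bound in Corollary \ref{explicit} is attained for both signs of $\lambda_1$. For $a=0$, the function $f$ is constant, so non-singularity cannot simply be dropped from the second part of Theorem \ref{main}.

\subsection{Eigenvalues of both signs}
One of the pairs plotted in \cite[Figure 1]{PD} is
$$
D=\begin{pmatrix}1/2&0\\0&1/4\end{pmatrix},\qquad A=\begin{pmatrix}-2&1\\1&1\end{pmatrix}.
$$
The eigenvalues of $A$ are $\lambda_{1,2}=(-1\pm\sqrt{13})/2$. Corollary \ref{explicit} gives the parameter $(7-\sqrt{13})/8\approx0.42$ on the whole half-line. The parameter constructed in \cite{PD} must also serve for the exponential sum that consists of $\e^{\lambda_2\tau}$ alone. It is therefore at most $\frac12\lambda_2^2\e^{\lambda_2p}$, which tends to zero as $p\to\infty$.

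\section{Discussion}\label{discussion}
Both proofs start from the same symmetric matrix and the variational description of its largest eigenvalue. The proof in \cite{PD} then controls the curvature attached to every test vector, at every point of the interval. Here we use only the maximizing vector at the midpoint, and compare its contribution with $f(\tau)$ itself. This has three effects:
\begin{itemize}
\item The eigenbasis of $A$, the ellipsoid, and the minimization over that ellipsoid are not needed.
\item Positive and negative eigenvalues need no separate treatment, and neither do convexity and strong convexity. The first term of the series in (\ref{three}) gives convexity, and the second gives strong convexity.
\item The second derivative test and the results on suprema of convex and strongly convex functions are replaced by the midpoint criterion alone.
\end{itemize}

Diagonal symmetrizability is used both in (\ref{norm}) and in (\ref{three}). The question raised in \cite{PD}, of finding weaker conditions on $A$ under which $f$ is convex, is not addressed here.

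\section*{Appendix}
The midpoint criterion is due to Jensen \cite{jensen}. The argument below is a standard one; see also \cite[Chapter III]{HLP}.

\begin{lemma}
Let $g$ be continuous on an interval $J$, and assume that $g(t+h)+g(t-h)\geq2g(t)$ whenever $t\pm h\in J$. Then $g$ is convex on $J$.
\end{lemma}

\begin{proof}
Otherwise, after subtracting an affine function, there are $a<b$ in $J$ with $g(a)=g(b)=0<\max_{[a,b]}g$. Let $t\in(a,b)$ be the leftmost point where this maximum is attained. For small $h>0$ we have $g(t-h)<g(t)$ and $g(t+h)\leq g(t)$, which contradicts the hypothesis.
\end{proof}

\end{document}
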